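# Minimax Detection over Blockchain-aided Internet of Things under Arbitrary Falsification and Mining Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary detection over a blockchain-aided Internet of Things (BIoT) network is studied as a game. The decision maker reads the first proof-of-work chain that reaches $L$ blocks. The attacker may follow any mining strategy and may falsify the data of captured devices in any way. We assume $N$ devices with i.i.d. finite-alphabet data, i.i.d. capture times of known law that are independent of the data and of mining, no network delay, and ties resolved by the attacker.

We construct the least favorable falsification by backward water-filling. Its log-likelihood ratio is computed by a saturating accumulator run from the newest block to the oldest. If the attacker has no mining power, the resulting detector is exactly minimax for all $N$ and $L$. For any mining power, we determine the minimax error within a factor $L^{2M}$ when captures can occur at $M$ intermediate times. We also obtain a single-device formula for the minimax error exponent whenever $\ln L\cdot\ln(e/\alpha_{\min})=o(N)$, where $\alpha_{\min}$ is the smallest positive cumulative capture probability. The exponent is evaluated explicitly in three asymptotic regimes. These give the optimal timing of a double-spending attack, its optimal depth, and a condition under which proof of work attains the exponent of an immutable ledger.

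## I. Introduction

Sensors in an Internet of Things (IoT) network are cheap and exposed, and some of them will be captured during a long mission. A tamper-resistant ledger cannot stop a captured device from lying. It can, however, preserve what the device reported before its capture. A proof-of-work (PoW) blockchain gives this protection only with some probability, since an attacker who holds stolen keys can rewrite old blocks through a double-spending attack (DSA).

Jiang and Zhang [1] formulated distributed detection under this joint threat. In their model, devices are captured at one instant, a single DSA is attempted, and the false symbols are i.i.d. They seek the attack that minimizes the Kullback–Leibler divergence (KLD) between the hypotheses. That problem is nonconvex, so they bound its value from below by a convex relaxation whose size is exponential in $NL$.

This leaves the operational questions open. What error probability can be guaranteed against every attacker? Which detector guarantees it? Which attack prevents any improvement?

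An exact solution of the KLD problem would not answer them. As Remark 1 shows, the minimum KLD can grow linearly in $N$ while the error probability of every detector stays bounded away from zero. In this paper we study the minimax error probability itself.

### A. Summary of Results and Main Contributions

Our adversary captures devices over time, coordinates all false data, and may fork the chain adaptively and repeatedly. Under the model of Section II, we prove the following.

1. **Optimal falsification (Theorem 1).** For any prescribed mining plans, we give an explicit saddle point of the detection game. The network is blind exactly when no sequential test on one device can decide correctly, within the authentic part of its record, with probability above $1/2$.

2. **The full game (Theorem 2).** Up to an explicit factor, the minimax error against all attackers equals the largest Bayes risk in an explicit family of simple i.i.d. testing problems. Under the growth condition in the abstract, this gives the minimax exponent, uniformly in the sensor model and the attacker's hash share $\beta$.

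3. **Optimal timing (Theorem 3).** For a fixed sensor model, a fixed capture profile and $N$ proportional to $L$, the exponent is a one-dimensional minimum. It is positive if and only if the capture probability is still below $1/2$ at some fraction of the mission beyond $(2-1/\beta)^+$. This one condition contains both the 50% threshold for Byzantine devices and the 50% threshold for mining.

4. **Optimal depth (Theorem 4).** For the single capture time of [1], fixed $N$, $\beta<1/2$ and a sufficiently late decision, we find the exponent as the capture time grows. Rewriting the whole chain is then strictly suboptimal.

5. **When PoW costs nothing (Theorem 5).** For many weak sensors captured at a constant rate, we find the exponent of an immutable ledger in closed form. For a wide range of $L$, PoW attains this exponent if the KLD carried by one block stays below $4\ln\frac{1-\beta}{\beta}$.

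### B. Related Work

The closest works are [1] and its estimation counterpart [2]. Both obtain one-sided guarantees by relaxation. The success probability of one DSA on a finite chain is computed in [3].

Marano, Matta and Tong [4] found the optimal attack and the blinding fraction when the Byzantine sensors are compromised from the start. See [5], [6] for further results with a fixed compromised set. That setting is closely tied to Huber's contamination model [7], and each step of our recursion is an instance of Huber's clipping construction.

For one pair of mining plans, the existence of least favorable distributions also follows from the Huber–Strassen theorem [8], [9], although we do not use it. Our contribution at that stage is the explicit form. The adaptive contamination model of [10] limits the corruption of every sample, so it does not describe a permanent takeover. Interval-clipping recursions also arise in contract theory [11], and the link between our accumulator and sequential tests resembles Siegmund's duality [12].

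The goal of protecting records written before a compromise comes from secure logging [13]. On the mining side, we use Nakamoto's race [14] and the chain-growth property of [15]. Pathwise optimality of private mining for reversing one block is studied in [16], [17]. Lemma 1 is an analogue for a whole schedule of block times. Combining pairwise tests to handle unions of hypotheses is a known device; see [18].

Section II presents the models and Section III the results. Section IV evaluates the formulas, and Section V concludes. The proofs are in the appendices.

## II. Blockchain-aided IoT Network and Adversary Models

### A. Blockchain-aided IoT Detection Network Model

*1) Data Model:* Under $\mathcal H_\theta$, $\theta\in\{0,1\}$, the data $u_{j,l}$, $1\le j\le N$, $1\le l\le L$, are i.i.d. with probability mass function (PMF) $p_\theta$ on a finite alphabet $\mathcal X$. The two PMFs are distinct and positive. Define
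$$\ell(x)=\ln\frac{p_1(x)}{p_0(x)},\qquad \psi(\lambda)=-\ln\sum_x p_0(x)^{1-\lambda}p_1(x)^\lambda .$$

*2) Data Exchange:* A block at height $l$ holds one signed symbol with index $l$ from each device. Signatures cannot be forged without the key. Signed data are available to all miners whenever needed.

*3) Block Mining and Consensus Protocol:* Honest miners extend a longest published branch and publish at once, without delay. Round $n$ ends when they mine their $n$-th block. That block therefore has height at least $n$.

The first published branch of $L$ blocks is the *final chain*. Its contents form an array $Y\in\mathcal X^{N\times L}$, whose row $y_j$ is the record of device $j$. A detector is a possibly randomized function of $Y$, designed with knowledge of the model parameters.

### B. Adversary Model

*1) Attacks against IoT Devices:* The lifetimes $T_1,\dots,T_N$ are i.i.d. copies of a random variable $T\in\{0,\dots,L\}$. Consider a block of height $l$ mined in round $n$. Its $j$-th symbol equals $u_{j,l}$ if $n\le T_j$, and is chosen by the attacker otherwise.

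Let $\alpha_n=\Pr\{T<n\}$, and let $\alpha_{\min}$ be the smallest positive $\alpha_n$. Let $M$ be the number of $n\in\{1,\dots,L-1\}$ with $\Pr\{T=n\}>0$.

*2) Attacks against Blockchain:* The attacker holds a hash share $\beta\in[0,1)$. In round $n$ it obtains $A_n$ mining successes before the honest block, where the $A_n$ are i.i.d. with $\Pr\{A_n\ge a\}=\beta^a$. Each success may append one block to any existing block, with contents fixed at that moment. The attacker publishes blocks when it wishes and resolves ties.

**Assumption 1.** The data, the lifetimes and the mining successes are mutually independent. Moreover, $L\ge2$ and $0<\alpha_L<1$.

The attacker knows the hypothesis and the detector. It may even know all data, lifetimes and mining successes in advance. With $P_F$ and $P_M$ the false-alarm and miss probabilities, the minimax error is
$$R^*=\inf_{\text{detectors}}\ \sup_{\text{attacks}}\ (P_F+P_M).$$
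All our lower bounds on $R^*$ use causal attacks, so the results hold for causal attackers as well.

The capture model of [1], with $\alpha<1$, is the case
$$\Pr\{T=L_0\}=\alpha,\qquad \Pr\{T=L\}=1-\alpha. \tag{1}$$
In [1] a counterfeit branch must be strictly longer than the authentic one, whereas we give ties to the attacker.

**Remark 1.** In the formulation of [1], take $p_0=(0.9,0.1)$ and $p_1=(0.1,0.9)$ on $\{0,1\}$, and $\alpha=1/2$. Let the DSA start at the first block and succeed with probability $P_s\in(0,1)$. If captured devices sample from the wrong hypothesis, the two laws coincide whenever the DSA succeeds. Hence $P_F+P_M\ge P_s$ for every $N$.

Now consider the event that at most 20% of the symbols in block 1 are ones. For all malicious-data PMFs, its probability is at least $1-P_s-o(1)$ under $\mathcal H_0$ and is $e^{-\Omega(N)}$ under $\mathcal H_1$. By data processing, the minimum KLD is $\Omega(N)$.

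## III. Optimal Attacking Strategy and Minimax Detection Performance

### A. Optimal Mining

Let $K_n$ be the number of blocks of the final chain that were mined in rounds $1,\dots,n$. The first $K_{T_j}$ symbols of row $j$ are authentic, so the attacker wants the $K_n$ to be small.

A *plan* is an integer sequence $k$ with $0=k_0\le\dots\le k_L=L$ and $k_n\le n$. An execution *follows* $k$ if $\min\{K_n,n\}\le k_n$ for all $n$. The *null plan* is $k_n=n$. Given $k$, set $g_0=0$ and
$$g_n=\begin{cases}k_n,& g_{n-1}+A_n\ge n-1,\\ \min\{k_n,\ g_{n-1}+A_n\},&\text{otherwise.}\end{cases} \tag{2}$$
Call $k$ *feasible* if $g_L=L$. This event depends only on $A_1,\dots,A_L$, and we denote its probability by $w(k)$.

**Lemma 1.** *If any execution follows $k$, then $k$ is feasible. Conversely, one causal strategy achieves $K_n\le k_n$ for all $n$ whenever $k$ is feasible. It lets the attacker choose all symbols of row $j$ after position $k_{T_j}$.*

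*Proof:* See Appendix A. ∎

### B. Optimal Falsification and Detection

Fix plans $k^0$ and $k^1$, used under $\mathcal H_0$ and $\mathcal H_1$. Put $s_l^\theta=\Pr\{k^\theta_T\ge l\}$, so that $s^\theta_0=1$ and $s_L^\theta=1-\alpha_L>0$. Algorithm 1 builds positive measures $Q_l^\theta$ of mass $s_l^\theta$ on the suffixes $(y_{l+1},\dots,y_L)$ of one row. It does not depend on $N$.

---

**Algorithm 1** (backward water-filling)

Set $Q_L^0=Q_L^1=1-\alpha_L$. For $l=L-1,\dots,0$:

1. Put $F_l^\theta(x,\sigma)=p_\theta(x)Q_{l+1}^\theta(\sigma)$ and $\Phi(t)=\sum\max\{tF_l^0,F_l^1\}$.
2. Solve $\Phi(a_l)=s_l^1$ and $\Phi(b_l)/b_l=s_l^0$. Take $a_l=0$ if $s_l^1=s_{l+1}^1$, and $b_l=\infty$ if $s_l^0=s_{l+1}^0$.
3. If $a_l<b_l$, put $Q_l^0=\max\{F_l^0,F_l^1/b_l\}$ and $Q_l^1=\max\{F_l^1,a_lF_l^0\}$.
4. Otherwise put $r=s_l^1/s_l^0$, $\ Q_l^1=\frac{s_l^1}{\Phi(r)}\max\{rF_l^0,F_l^1\}$ and $Q_l^0=Q_l^1/r$, and reset $a_l=b_l=r$.

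Output $Q^\theta=Q_0^\theta$ and $G_l^\theta=Q_l^\theta-F_l^\theta$.

---

Under $\mathcal H_\theta$, the *water-filling attack* keeps the first $\tau_j=k^\theta_{T_j}$ symbols of row $j$. If $\tau_j<L$, it draws the remaining symbols from the normalized measure $G^\theta_{\tau_j}$, using fresh randomness for each device.

**Theorem 1.** *Let $Z(y)=\ln[Q^1(y)/Q^0(y)]$.*

*(a) $Z(y)=z_0$, where $z_L=0$ and*
$$z_l=\min\big\{\ln b_l,\ \max\{\ln a_l,\ z_{l+1}+\ell(y_{l+1})\}\big\}. \tag{3}$$

*(b) The water-filling attack produces i.i.d. rows with PMF $Q^\theta$. Among all rows with the same first $\tau_j$ symbols, the produced row maximizes $Z$ under $\mathcal H_0$ and minimizes $Z$ under $\mathcal H_1$.*

*(c) Suppose that under $\mathcal H_\theta$ the attacker may produce any array that keeps the first $k^\theta_{T_j}$ symbols of each row $j$. For every $N$ and $t>0$, the water-filling attack and the test that decides $\mathcal H_1$ when $\sum_jZ(y_j)\ge\ln t$ form a saddle point for $tP_F+P_M$.*

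*(d) Let $\Lambda_l=\exp\sum_{i\le l}\ell(u_{1,i})$. Then*
$$V(t)\triangleq\sum_y\max\{tQ^0(y),Q^1(y)\}=\max_\nu\ \mathbb E_0\max\{t s^0_\nu,\ s^1_\nu\Lambda_\nu\}, \tag{4}$$
*where $\nu\in\{0,\dots,L\}$ ranges over the stopping times of one device's data.*

*Proof:* See Appendix B. ∎

By (4), $V(1)/2$ is the best probability, under equal priors, that a sequential test on one device stops within the authentic prefix and decides correctly. The network is blind, meaning $Q^0=Q^1$, exactly when this probability equals $1/2$.

**Corollary 1.** *If $\beta=0$, then for all $N$ and $L$ the test and the attack of Theorem 1, with two null plans, are exactly minimax.*

*Proof:* When $\beta=0$, every execution has $K_n=n$. ∎

### C. The Minimax Error against All Attacks

For plans $k,k'$ of positive probability, let $Q^0,Q^1$ and $Z_{k,k'}$ be given by Theorem 1. Define
$$B(k,k')=\sum_Y\min\Big\{w(k)\prod_jQ^0(y_j),\ \ w(k')\prod_jQ^1(y_j)\Big\},\qquad B^*=\max_{k,k'}B(k,k').$$
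With $\Psi_{k,k'}(\lambda)=-\ln\sum_yQ^0(y)^{1-\lambda}Q^1(y)^\lambda$, define also
$$E=\min_{k,k'}\ \max_{0\le\lambda\le1}\Big\{(1-\lambda)\ln\frac1{w(k)}+\lambda\ln\frac1{w(k')}+N\Psi_{k,k'}(\lambda)\Big\}. \tag{5}$$

**Theorem 2.** *Under Assumption 1,*
$$B^*\le R^*\le B^*\min\Big\{L^{2M},\ L^2\exp\sqrt{8N\ln L\,\ln(1/\alpha_{\min})}\Big\}. \tag{6}$$
*For $N\ge16$,*
$$E\le-\ln B^*\le E+12N^{-1/4}(N+E). \tag{7}$$
*Hence, along any sequence of models with $N\to\infty$ and $\ln L\cdot\ln(e/\alpha_{\min})=o(N)$,*
$$-\ln R^*=E+o(N+E).$$
*The alphabet, the PMFs, the lifetime law and $\beta$ may all vary along the sequence.*

*Proof:* See Appendix C. ∎

The lower bound in (6) is attained by an attacker that commits to one plan per hypothesis and falsifies each device separately. Thus foresight, collusion among devices and data-dependent forking together gain at most the factor in (6). For the capture model (1), this factor is at most $L^2$ for every $N$.

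The upper bound comes from a detector of the form
$$\text{decide }\mathcal H_1\iff\max_{k'\in\mathcal P}\ \min_{k\in\mathcal P}\Big[\sum_jZ_{k,k'}(y_j)+\ln\frac{w(k')}{w(k)}\Big]\ge0, \tag{8}$$
where $\mathcal P$ is a set of at most $L^M$ plans. For the second factor in (6), this detector is built from a rounded lifetime law.

### D. Explicit Exponents

For $\beta>0$, put $I=\ln\frac{1-\beta}{\beta}$. Let $D_b$ denote the binary KLD. Define $c(x)=-\ln\big(2\sqrt{x(1-x)}\big)$ for $x<1/2$, with $c(0)=\infty$, and $c(x)=0$ for $x\ge1/2$. For $t\in[0,1]$, define
$$J(t)=\begin{cases}t\max\{I,0\},& t\le 2-1/\max\{\beta,1-\beta\},\\ (2-t)\,D_b\big(\tfrac1{2-t}\,\big\|\,\beta\big),&\text{otherwise.}\end{cases}$$

**Theorem 3.** *Fix $p_0,p_1$, $\beta\in(0,1)$ and a nondecreasing function $\bar\alpha:[0,1]\to[0,1)$ with $\bar\alpha(1)>0$. Let $\alpha_n=\bar\alpha(n/L)$, $L\to\infty$ and $N/L\to\kappa\in(0,\infty)$. Then*
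$$-\frac1L\ln R^*\ \to\ \inf_{0\le t\le1}\{J(t)+\kappa\,c(\bar\alpha(t))\}. \tag{9}$$
*The limit is positive if and only if $\bar\alpha(t)<1/2$ for some $t>(2-1/\beta)^+$.*

*Proof:* See Appendix D. ∎

In this regime the attacker collects keys until round $tL$, with $t$ nearly minimizing (9), and then rebuilds the whole chain. For (1) with $L_0=\lfloor t_0L\rfloor$ and $t_0<1$, the exponent is $J(t_0)+\kappa c(\alpha)$. A network of fixed size behaves differently.

**Theorem 4.** *In the capture model (1), fix $N$, $p_0,p_1$, $\alpha\in(0,1)$, $\beta\in(0,1/2)$ and $\gamma>\frac{1-\beta}{1-2\beta}$. If $L_0\to\infty$ and $L\ge\gamma L_0$, then $-\frac1{L_0}\ln R^*\to\min\{\Gamma_0,\Gamma_1\}$, where*
$$\Gamma_0=\max_{0\le\lambda\le1}\min\{(1-\lambda)I,\ N\psi(\lambda)\},\qquad \Gamma_1=\max_{0\le\lambda\le1}\min\{\lambda I,\ N\psi(\lambda)\}.$$

*Proof:* See Appendix E. ∎

This exponent is strictly smaller than $I$, the exponent of rewriting the whole chain. It is attained by an attacker that forks under only one of the two hypotheses.

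The last regime concerns sensors that are captured on the same time scale on which they gather evidence.

**Theorem 5.** *Consider a sequence of models with $N\to\infty$, $\max_x|\ell(x)|\to0$ and $\Pr\{T\ge n\}=e^{-hn}$ for $n\le L$. Write $D=D(p_0\|p_1)$, and suppose that*
$$h/D\to\eta\in(0,\infty),\qquad hL\to\infty,\qquad h\ln L\to0.$$
*Suppose that either $\beta=0$, or $\beta\in(0,1/2)$ is fixed and $\limsup ND<4I$. Then, with $v=(1+4\eta)^{-1/2}$,*
$$-\frac1N\ln R^*\ \to\ C(\eta)\triangleq-\ln(1-v^2)-v\operatorname{artanh}v. \tag{10}$$
*The detector of Corollary 1 with threshold zero attains this exponent against all attacks.*

*Proof:* See Appendix F. ∎

**Remark 2.** Some bound on $ND$ is necessary when $\beta>0$. Half of the devices are captured by round $\lceil(\ln2)/h\rceil$. The attack in Appendix D, together with (12), therefore gives $-\ln R^*\le(I\ln2)/h+O(1)$. Hence (10) fails when $\liminf ND>I\ln2/(\eta C(\eta))$.

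## IV. Numerical Results

The values in this section are evaluations of the formulas above.

First take the sensors used in [1], namely $p_0=(0.9,0.1)$, $p_1=(0.1,0.9)$ and $N=4$, with $\beta=0.1$. In Theorem 4, an attacker that never forks leaves the exponent $N\psi(1/2)\approx2.04$. Rewriting the whole chain costs $I\approx2.20$. The minimax exponent is about $1.59$, and it is attained by keeping about 36% of the first $L_0$ blocks.

Next take $\beta=0.6$ in Theorem 3. Despite this mining majority, the error decays exponentially if the capture probability is still below $1/2$ shortly after one third of the mission. This remains true even if almost all devices are captured by its end.

Finally, the table lists the exponent in Theorem 5 and the limiting saturation level $\omega=2v\operatorname{artanh}v$ of $Z$.

| $\eta$ | $C(\eta)$ | $\omega$ |
|---|---|---|
| 0.01 | 0.991 | 4.54 |
| 0.1 | 0.206 | 2.09 |
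| 1 | 0.0079 | 0.43 |

## V. Conclusion

We studied minimax detection over a BIoT against arbitrary falsification and mining. For an immutable ledger, a backward saturating accumulator gives an exactly minimax test. For a PoW ledger, the minimax error is determined up to the factor in (6), which yields its exponent under a mild growth condition.

For $\beta>0$ we have not found an exact finite-size saddle point, nor an efficient way to evaluate (5) for general lifetime laws. Network delay and data-dependent capture also lie outside our model.

## Appendix A: Proof of Lemma 1

Suppose that an execution follows $k$. We show by induction that $\min\{K_n,n\}\le g_n$. In the first case of (2) this is immediate.

In the second case, $g_{n-1}<n-1$, so the induction hypothesis gives $K_{n-1}\le g_{n-1}$. Hence $K_{n-1}+A_n<n-1$. The honest block of round $n$ has at least $n-1$ predecessors, so it is not in the final chain. Therefore $K_n\le g_{n-1}+A_n$, which completes the induction. Since $K_L=L$, we obtain $g_L=L$.

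For the converse, the attacker maintains a working branch. In round $n$ it uses its successes to extend this branch, but not beyond height $\min\{k_n,n-1\}$. If the branch reaches height $n-1$ and $k_n=n$, the attacker publishes it and lets the honest miners extend it.

By induction, after round $n$ the longest published branch has height $n$ and the working branch has height $g_n$. If $g_L=L$, the working branch is the final chain and $K_n=g_n\le k_n$. Its blocks above height $k_{T_j}$ are mined after round $T_j$, so the attacker controls their $j$-th symbols. ∎

**Single forks.** For $0\le m\le n<L$, let $[n,m]$ be the plan with $k_i=\min\{i,m\}$ for $i\le n$ and $k_i=i$ for $i>n$. With $d=n-m$, recursion (2) gives
$$w[n,m]=\Pr\{A_1+\dots+A_i\ge d+i-1\text{ for some }1\le i\le L-n\}. \tag{11}$$
This is the probability that a walk started at $d$, which steps down with probability $\beta$ and up otherwise, hits zero before its $(L-n)$-th upward step.

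For $0<\beta<1/2$, the walk ever hits zero with probability $e^{-Id}$. Conditioned on doing so, its step probabilities are exchanged, and its mean number of upward steps is $d\beta/(1-2\beta)$. Markov's inequality then gives
$$e^{-Id}\Big(1-\frac{d\beta}{(1-2\beta)(L-n)}\Big)\le w[n,m]\le e^{-Id}. \tag{12}$$

## Appendix B: Proof of Theorem 1

**Claim 1.** *For each $l<L$, the measure $Q_l^\theta$ has mass $s_l^\theta$ and $G_l^\theta\ge0$. The ratio $Q_l^1/Q_l^0$ equals $F_l^1/F_l^0$ clipped to $[a_l,b_l]$. It equals $b_l$ on the support of $G_l^0$ and $a_l$ on the support of $G_l^1$.*

*Proof:* By backward induction, $F_l^\theta$ is positive with mass $s_{l+1}^\theta$. The continuous function $\Phi(t)$ is nondecreasing from $s^1_{l+1}$ to $\infty$, and $\Phi(t)/t$ is nonincreasing from $\infty$ to $s^0_{l+1}$. Hence Step 2 has solutions. If $a_l<b_l$, all assertions follow directly from Step 3.

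If $a_l\ge b_l$, monotonicity gives
$$s_l^1=\Phi(a_l)\ge\Phi(b_l)=b_ls_l^0,\qquad s_l^1/a_l=\Phi(a_l)/a_l\le\Phi(b_l)/b_l=s_l^0 .$$
Thus $b_l\le r\le a_l$ and $\Phi(r)\le s_l^1$. Step 4 therefore gives $Q_l^\theta\ge F_l^\theta$, with the right masses and the constant ratio $r$. ∎

Part (a) follows by setting $z_l=\ln(Q_l^1/Q_l^0)$.

For (b), put $G_L^\theta=Q_L^\theta$ and unroll the identity $Q_l^\theta=G_l^\theta+F_l^\theta$:
$$Q^\theta(y)=\sum_{l=0}^L\Big(\prod_{i\le l}p_\theta(y_i)\Big)G_l^\theta(y_{l+1},\dots,y_L).$$
Since $G_l^\theta$ has mass $\Pr\{k_T^\theta=l\}$, this is the law of an attacked row. For fixed $y_1,\dots,y_l$, recursion (3) makes $z_0$ a nondecreasing function of $z_l\in[\ln a_l,\ln b_l]$. By Claim 1, a suffix drawn from $G_l^0$ attains the upper endpoint, and one drawn from $G_l^1$ attains the lower endpoint.

For (c), part (b) shows that the attack is a best response to the test for every realization of the data and lifetimes. The test is the Bayes likelihood ratio test against that attack.

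For (d), let $U_l(t,x)=\sum\max\{tQ_l^0,xQ_l^1\}$. It is at least each of $ts_l^0$, $xs_l^1$ and $\sum\max\{tF_l^0,xF_l^1\}$. By Claim 1, it equals the first if $t/x\ge b_l$ and the second if $t/x\le a_l$. In the remaining case it equals the third, by Step 3. Hence
$$U_l(t,x)=\max\Big\{ts_l^0,\ xs_l^1,\ \sum_{y\in\mathcal X}p_0(y)\,U_{l+1}(t,xe^{\ell(y)})\Big\},$$
with $U_L(t,x)=\max\{ts_L^0,xs_L^1\}$. This is the dynamic programming equation of the stopping problem in (4), and $V(t)=U_0(t,1)$. ∎

## Appendix C: Proof of Theorem 2

**Lower bound in (6).** Under $\mathcal H_0$, use the strategy of Lemma 1 for $k$ together with the water-filling attack. Under $\mathcal H_1$, do the same for $k'$. Feasibility is independent of the fabricated rows. The two laws of $Y$ therefore dominate $w(k)\prod_jQ^0(y_j)$ and $w(k')\prod_jQ^1(y_j)$, respectively. Thus every detector has $P_F+P_M\ge B(k,k')$.

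**First upper bound.** Let $n^+$ be the smallest point of the support of $T$ that is at least $n$. Associate with each execution its *reduced plan* $\hat k_n=\min\{n,K_{n^+}\}$. The execution follows $\hat k$, and the first $\hat k_{T_j}$ symbols of row $j$ are authentic.

A reduced plan is determined by its values at the $M$ support points in $\{1,\dots,L-1\}$. Let $\mathcal P$ be the set of plans of this form with $w>0$. Then $|\mathcal P|\le L^M$, and $\hat k\in\mathcal P$ almost surely by Lemma 1.

Use the detector (8), and let $\mathcal D_{k,k'}$ be the set of arrays for which its bracket is nonnegative. A false alarm with $\hat k=k$ requires $Y\in\mathcal D_{k,k'}$ for some $k'$. The event $\{\hat k=k,\ Y\in\mathcal D_{k,k'}\}$ implies both of the following:

- The plan $k$ is feasible.
- Some completion of the authentic prefixes of lengths $k_{T_j}$ lies in $\mathcal D_{k,k'}$.

The first event depends only on mining. The second depends only on the data and lifetimes, and has probability $(Q^0)^{\otimes N}(\mathcal D_{k,k'})$ by Theorem 1(b). So, for every attack,
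$$P_F\le\sum_{k,k'\in\mathcal P}w(k)\,(Q^0)^{\otimes N}(\mathcal D_{k,k'}).$$
A miss with $\hat k=k'$ requires $Y\notin\mathcal D_{k,k'}$ for some $k$. The same argument gives $P_M\le\sum w(k')(Q^1)^{\otimes N}(\mathcal D_{k,k'}^{c})$. Adding the two bounds,
$$R^*\le\sum_{k,k'\in\mathcal P}B(k,k')\le L^{2M}B^*. \tag{13}$$

**Second upper bound.** Fix $\delta>0$. Round each positive $\alpha_n$ down to a number $\tilde\alpha_n$ in $\{\alpha_{\min}e^{i\delta}:i=0,1,\dots\}$, and keep the zeros. Tildes refer to the resulting model. Then
$$\tilde\alpha_n\le\alpha_n\le e^\delta\tilde\alpha_n,\qquad \tilde M\le1+\delta^{-1}\ln(1/\alpha_{\min}).$$

The lifetimes can be coupled so that $T_j\le\tilde T_j$. By Theorem 1(c), $B(k,k')$ is the value of a game, and this value cannot increase when the authentic prefixes become longer. Hence $\tilde B^*\le B^*$.

We next compare $R^*$ with $\tilde R^*$ by a different coupling. Take i.i.d. uniform variables $\xi_j$ on $[0,1]$, and let $\tilde T_j<n$ exactly when $\xi_j\le\tilde\alpha_n$. Condition on the event that all $\xi_j\le e^{-\delta}$, which has probability $e^{-N\delta}$. Define $T_j$ by letting $T_j<n$ exactly when $e^\delta\xi_j\le\alpha_n$.

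Conditionally, the $T_j$ have the original joint law and satisfy $\tilde T_j\le T_j$. So on this event any attack in the original model can be reproduced in the rounded one. Therefore $R^*\le e^{N\delta}\tilde R^*$, and (13) gives
$$R^*\le B^*L^2\exp\{N\delta+2\delta^{-1}\ln L\,\ln(1/\alpha_{\min})\}.$$
Optimizing $\delta$ completes the proof of (6).

Inequality (7) follows by applying the next lemma to each pair of plans. It is a form of Chernoff's theorem whose error term does not depend on the distributions.

**Lemma 2.** *Let $q_0,q_1$ be positive PMFs on a finite set, $w_0,w_1\in(0,1]$ and $N\ge16$. Put*
$$B=\sum\min\{w_0q_0^{\otimes N},w_1q_1^{\otimes N}\},\qquad E=\max_{0\le\lambda\le1}\ -\ln\Big[w_0^{1-\lambda}w_1^\lambda\Big(\sum q_0^{1-\lambda}q_1^\lambda\Big)^N\Big].$$
*Then $E\le-\ln B\le E+12N^{-1/4}(N+E)$.*

*Proof:* The first inequality follows from $\min\{x,y\}\le x^{1-\lambda}y^\lambda$.

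For the second, let $\pi\propto q_0^{1-\lambda}q_1^\lambda$ at a maximizing $\lambda$, and let $E_\theta=ND(\pi\|q_\theta)-\ln w_\theta$. At that point the maximized function has value $(1-\lambda)E_0+\lambda E_1$ and derivative $E_1-E_0$. The optimality conditions give $\max\{E_0,E_1\}=E$.

Put $X_\theta=\ln(\pi/q_\theta)$, $\mu=1+E/N$ and $\varepsilon=N^{-1/4}\le1/2$. Since $\mathbb E_\pi e^{-X_\theta}=1$, both $\mathbb E_\pi X_\theta^-$ and $\mathbb E_\pi(X_\theta^-)^2$ are at most $1$. Consequently $\mathbb E_\pi X_\theta^+\le\mu$.

The set $\mathcal G=\{X_0,X_1\le\mu/\varepsilon^2\}$ thus has $\pi(\mathcal G)\ge1-2\varepsilon^2$. Let $\pi'=\pi(\cdot\mid\mathcal G)$. Applying the Cauchy–Schwarz inequality to $X_\theta^-$ on $\mathcal G^c$ gives
$$\mathbb E_{\pi'}X_\theta\le\big(D(\pi\|q_\theta)+\sqrt2\,\varepsilon\big)(1+4\varepsilon^2)\le D(\pi\|q_\theta)+5\varepsilon\mu .$$
Also $\mathbb E_{\pi'}X_\theta^2\le2(\mu^2/\varepsilon^2+1)\le4\mu^2/\varepsilon^2$.

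By Chebyshev's inequality, with $\pi'^{\otimes N}$-probability at least $1/2$ we have $\sum_jX_\theta(y_j)\le ND(\pi\|q_\theta)+9\varepsilon\mu N$ for both $\theta$. On this event,
$$w_\theta\, q_\theta^{\otimes N}=w_\theta\,\pi'^{\otimes N}\,\pi(\mathcal G)^Ne^{-\sum_jX_\theta(y_j)}\ge\pi'^{\otimes N}e^{-E-11\varepsilon\mu N}.$$
Hence $B\ge\frac12e^{-E-11\varepsilon\mu N}\ge e^{-E-12\varepsilon\mu N}$. ∎

## Appendix D: Proof of Theorem 3

**Claim 2.** *Uniformly in $n<L$ and $m\le\min\{n,\sqrt L\}$, we have $-\ln w[n,m]=LJ(n/L)+o(L)$.*

*Proof:* Let $\Theta(x,y)=(x+y)D_b\big(\frac x{x+y}\big\|\beta\big)$ if $x>\beta(x+y)$, and let $\Theta(x,y)=0$ otherwise. This function is continuous and homogeneous of degree one.

The $i$-th event in (11) says that at least $d+i-1$ of the first $d+2i-2$ mining successes belong to the attacker. By the standard binomial estimates [19], its probability is $\exp\{-\Theta(d+i-1,i-1)+O(\ln L)\}$. There are at most $L$ such events. So, with $t=n/L$,
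$$-\tfrac1L\ln w[n,m]=\min_{0\le s\le1-t}\Theta(t+s,s)+o(1).$$

The minimum is zero for $t=0$. For $t>0$, the ratio $q=(t+s)/(t+2s)$ decreases from $1$ to $1/(2-t)$ as $s$ grows. While $q>\beta$, the derivative in $s$ is $\ln\frac{q(1-q)}{\beta(1-\beta)}$. The minimum is therefore at $q=\max\{\beta,1-\beta\}$ if this value is reached, and at $s=1-t$ otherwise. Substitution gives $J(t)$. ∎

**Upper bound on $R^*$.** Let $r=\lceil\sqrt L\rceil$. Each row votes according to the sign of the log-likelihood ratio of its first $r$ symbols, and the detector follows the majority. A vote based on authentic symbols is wrong with probability at most $\zeta=e^{-r\psi(1/2)}$, which tends to zero.

Suppose that block $r$ of the final chain is mined in round $n$. Then the plan $[n-1,\min\{n,r\}-1]$ is feasible by Lemma 1. An error also requires at least $N/2$ devices that have $T_j<n$ or whose authentic data give a wrong vote. This second event is independent of mining, so the Chernoff bound gives
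$$R^*\le2\sum_{n=1}^Lw[n-1,\min\{n,r\}-1]\ e^{-Nc(\alpha_n+\zeta)}.$$
The function $J$ and every truncation $\min\{c,b\}$ are uniformly continuous. By Claim 2, $\liminf(-\frac1L\ln R^*)$ is at least the infimum in (9).

**Lower bound on $R^*$.** Fix $t$ with $\bar\alpha(t)>0$. Put $n=\max\{1,\lceil tL\rceil\}$ and $x=\min\{\bar\alpha(t),1/2\}$. Under both hypotheses, use the plan $[n-1,0]$.

Select each device with $T_j<n$ independently with probability $x/\alpha_n$, and replace its whole row by fresh samples from the wrong hypothesis. Leave the other rows authentic. When the plan is feasible, $Y$ is a randomized function of $N$ independent observations of $\theta$ through a binary symmetric channel with crossover probability $x$. By Lemma 2,
$$R^*\ge w[n-1,0]\,e^{-Nc(x)-o(N)}.$$
Claim 2 now gives (9).

The positivity criterion holds because $J$ is continuous, nondecreasing, and zero exactly on $[0,(2-1/\beta)^+]$. ∎

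## Appendix E: Proof of Theorem 4

The reduced plans are $[L_0,m]$ for $0\le m\le L_0$. Consider a pair of them in which the smaller value $m$ is used under $\mathcal H_1$. The first $m$ blocks are then authentic under both hypotheses. Marginalizing to these blocks can only increase $B$. So (12) gives, for every $\lambda$,
$$B\le\sum\min\big\{p_0^{\otimes Nm},\ e^{-I(L_0-m)}p_1^{\otimes Nm}\big\}\le e^{-(L_0-m)\lambda I-mN\psi(\lambda)}.$$
Hence $B\le e^{-L_0\Gamma_1}$. The remaining pairs satisfy $B\le e^{-L_0\Gamma_0}$ by symmetry. The first inequality in (13) yields
$$R^*\le(L_0+1)^2e^{-L_0\min\{\Gamma_0,\Gamma_1\}}.$$

For the converse, the function $(1-x)\lambda I+xN\psi(\lambda)$ is linear in $x\in[0,1]$ and concave in $\lambda$. By the minimax theorem, there is an $x$ at which its maximum over $\lambda$ equals $\Gamma_1$. Since $\psi(1)=0$, we have $\Gamma_1<I$, and hence $x>0$. Put $m=\lfloor xL_0\rfloor$.

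Under $\mathcal H_0$, the attacker does nothing. Under $\mathcal H_1$, it uses the plan $[L_0,m]$ and fills all positions it controls with fresh samples from $p_0$. All devices are captured with probability $\alpha^N$, so
$$R^*\ge\alpha^N\sum\min\big\{p_0^{\otimes Nm},\ w[L_0,m]\,p_1^{\otimes Nm}\big\}.$$
By (12) and the choice of $\gamma$, $w[L_0,m]$ is at least a positive constant times $e^{-I(L_0-m)}$. Lemma 2 with $Nm$ samples gives $-\ln R^*\le L_0\Gamma_1+o(L_0)$. Exchanging the hypotheses gives the same bound with $\Gamma_0$. ∎

## Appendix F: Proof of Theorem 5

Apply Theorem 1 to two null plans, so that $s_l^\theta=e^{-hl}$. Put $\varepsilon=\max|\ell|$ and $\omega=2v\operatorname{artanh}v$.

**Step 1: the stopping problem.** A Taylor expansion and the identity $\mathbb E_0e^\ell=1$ give
$$\ln\mathbb E_0e^{\gamma\ell}=D\,[\gamma(\gamma-1)+O(\varepsilon)]$$
for bounded $\gamma$. So the equation $\mathbb E_0e^{\gamma\ell}=e^h$ eventually has roots $\gamma_-<0$ and $\gamma_+>1$, and they satisfy $\gamma_\pm\to\frac12\pm\frac1{2v}$. Define
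$$f(r)=\frac{\gamma_+(r/r_0)^{\gamma_-}-\gamma_-(r/r_0)^{\gamma_+}}{\gamma_+-\gamma_-}.$$
This convex function has minimum $1$ at $r_0$. Choose $r_0$ so that $\min_rf(r)/r=1$, and let $r_1>r_0$ be the unique minimizer. Then $f(r)\ge\max\{1,r\}$, with equality at $r_0$ and $r_1$.

These objects depend continuously on $\gamma_\pm$. Checking the two tangency conditions at the limiting values of $\gamma_\pm$ shows that
$$r_0\to e^{-\omega},\qquad r_1\to e^\omega,\qquad f(r)\to\sqrt r\,e^{\omega/2}\,\frac{\cosh(\ln r/(2v))}{\cosh(\omega/(2v))}.$$

The process $e^{-hn}f(\Lambda_n/t)$ is a martingale under $\mathcal H_0$. Hence (4) gives $V(t)\le tf(1/t)$. In particular, $V(1/r_0)\le1/r_0$ and $V(1/r_1)\le1$. By the definition of $V$, these two inequalities force
$$-\ln r_1\le Z\le-\ln r_0. \tag{14}$$
Thus $V(t)=\max\{1,t\}$ eventually whenever $|\ln t|>\omega$.

For $|\ln t|<\omega$, stop when $\Lambda_n/t$ leaves $(r_0,r_1)$, or at time $L$. The logarithmic overshoot is at most $\varepsilon$, so at exit $f(r)$ and $\max\{1,r\}$ differ by $o(1)$. Paths that do not exit contribute $O(e^{-hL})=o(1)$. Optional stopping gives $V(t)=tf(1/t)+o(1)$.

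**Step 2: the exponent.** For $0<\lambda<1$, termwise integration gives
$$S_\lambda\triangleq\sum_yQ^0(y)^{1-\lambda}Q^1(y)^\lambda=\lambda(1-\lambda)\int_0^\infty t^{\lambda-2}\,[1+t-V(t)]\,dt,$$
because the bracket equals $\sum_y\min\{tQ^0(y),Q^1(y)\}$. The bracket is at most $\min\{1,t\}$, so dominated convergence applies. Substituting $t=e^x$,
$$S_{1/2}\to\frac14\int_{-\omega}^{\omega}\Big[2\cosh\frac x2-e^{\omega/2}\frac{\cosh(x/(2v))}{\cosh(\omega/(2v))}\Big]dx+e^{-\omega/2}=(1-v^2)e^{\omega/2}=e^{-C(\eta)}.$$

The limit of $V$ satisfies $V(t)=tV(1/t)$. The concave functions $-\ln S_\lambda$ therefore converge on $(0,1)$ to a function symmetric about $1/2$. By concavity, their maxima converge to $C(\eta)$. The lower bound in (6) and Lemma 2 give $\limsup(-\frac1N\ln R^*)\le C(\eta)$.

**Step 3: arbitrary mining.** Let $\Delta$ be the largest $d$ for which some plan $[n,n-d]$ is feasible. It depends only on mining. By Lemma 1, every execution has $K_n\ge n-\Delta$. If $\beta=0$, then $\Delta=0$. Otherwise (12) gives $\Pr\{\Delta\ge d\}\le Le^{-Id}$.

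Let $m_l$ be the mean, under $\mathcal H_0$, of the maximum of $e^{Z/2}$ over all completions of $l$ authentic symbols. It is nonincreasing in $l$. Theorem 1(b) gives $\mathbb E\,m_T=S_{1/2}$, and (14) gives $m_0\le e^{\omega/2}+o(1)$.

Condition on $\Delta=d$. Row $j$ has an authentic prefix of length at least $\tau'_j$, where $\tau_j'=(T_j-d)^+$ if $T_j<L$ and $\tau_j'=L$ otherwise. For $1\le l\le L$,
$$\Pr\{\tau_j'\ge l\}\ge e^{-hd}\Pr\{T\ge l\}.$$
So $\tau'_j$ stochastically dominates a variable that equals $T$ with probability $e^{-hd}$ and $0$ otherwise. Therefore
$$\mathbb E\,m_{\tau_j'}\le e^{-hd}S_{1/2}+(1-e^{-hd})m_0\le S_{1/2}\exp\{hd\,(m_0/S_{1/2}-1)\}.$$
Moreover,
$$\frac{m_0}{S_{1/2}}-1\le\frac{v^2}{1-v^2}+o(1)=\frac1{4\eta}+o(1).$$

Given $\Delta$, the prefixes of lengths $\tau_j'$ are independent across devices. Markov's inequality then gives, for every attack,
$$P_F\le S_{1/2}^N\ \mathbb E\,e^{\chi\Delta},\qquad \chi=ND\big(\tfrac14+o(1)\big).$$

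For $\beta=0$, the last expectation is $1$. Otherwise $\limsup\chi<I$, and with $d_0=\lceil(\ln L)/I\rceil$,
$$\mathbb E\,e^{\chi\Delta}\le\frac{e^{\chi d_0}}{1-e^{\chi-I}}=e^{o(N)},$$
because $D\ln L\to0$. Hence $P_F\le e^{-NC(\eta)+o(N)}$.

The same argument with $e^{-Z/2}$ under $\mathcal H_1$ bounds $P_M$. Together with Step 2, this proves (10). ∎
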